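# Multiscale local linear estimation in the semi-functional partial linear model with responses missing at random: the exact root-n threshold and the minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the linear coefficient of the semi-functional partial linear model with responses missing at random. The functional covariate lies in an infinite-dimensional Hilbert space, on an unknown bounded set whose covering numbers are $O(h^{-\upsilon})$. The two nuisance operators have Fréchet–Hölder smoothness $s$ and $t$. Put $\alpha=s\wedge1+t\wedge1$ and $\gamma=s\wedge2+t\wedge2$. Under moment and non-degeneracy conditions, we show that the usual root-$n$ normal limit is attainable uniformly over the model if and only if $\upsilon<2\gamma$. A multiscale local linear estimator attains it without knowledge of $s,t,\upsilon$. For $\upsilon\ge2\gamma$ we show that the minimax rate is $n^{-2\alpha/(\upsilon+4\alpha-2\gamma)+o(1)}$. For operators with Lipschitz derivatives, the critical dimension is therefore eight and the rate beyond it is $n^{-4/\upsilon+o(1)}$. Further derivatives change neither.

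**Keywords:** functional data analysis; partial linear regression; missing at random; local linear estimation; minimax rate

**Mathematics Subject Classification:** 62G05, 62G08, 62G20, 62R10

## 1. Introduction

Functional data analysis deals with samples of curves and other infinite-dimensional objects [1, 2]. When a response depends on both a curve $\xi$ and a vector $X$, a standard choice is the semi-functional partial linear regression (SFPLR) model
$$Y=X^T\beta+m(\xi)+\varepsilon$$
of Aneiros-Pérez and Vieu [3]. Nearest neighbor (kNN) estimators were studied in [4], and their local linear version in [5].

Responses missing at random (MAR) were treated by kernel smoothing in [6, 7]. Naceri et al. [8, Theorem 3.1] proved root-$n$ asymptotic normality of a kNN local linear estimator of $\beta$. If the small-ball probabilities are of order $h^\upsilon$ and the nuisance operators are $s$-Hölder, their theorem requires both $k\gg\sqrt n$ and $\sqrt n(k/n)^{s/\upsilon}\to0$. These conditions are compatible only if $\upsilon<s$, which means $\upsilon<1$ for Lipschitz operators.

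More is known for covariates in $\mathbb R^d$. Series estimators are asymptotically normal when the two smoothness orders satisfy $s+t>d/2$ [9, 10]. For the related expected conditional covariance, cross-fitted kNN estimators handle Lipschitz functions when $d<4$ [11]. Rates slower than root-$n$ were studied by Robins et al. [12, 13] and, for the error variance, by Shen et al. [14]. Recently, Aronow and Lopatto [15] found the minimax exponent $2(s+1)/(d+4)$ for the error variance under a rough design, when $s>1$ and $d>4s$.

Beyond Lipschitz smoothness, these results use the finite dimension of the space of local polynomials. That is unavailable for curves. A set of dimension $\upsilon$ in a Hilbert space need not be a manifold, and it may use new directions at every scale. Multiscale regression on manifolds [16] and local polynomials for supersmooth functionals [17] address different problems.

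We treat all orders $s,t>0$ in a Hilbert space, under a polynomial covering condition and moment and non-degeneracy conditions. Theorem 3.1 obtains the limit of [8], with a new estimator, whenever $\upsilon<2(s\wedge2+t\wedge2)$. It also shows that no estimator has this limit uniformly in any other case. Theorem 3.2 finds the minimax exponent in all the remaining cases. For $s,t\le1$ this exponent is the one familiar from [12–14]. The contribution concerns $s>1$ or $t>1$, where a different exponent appears.

Several ideas are borrowed:

- The projection argument for normality follows [9, 10].
- Differences of close observations are used in [12, 14], and corrected differences in [15].
- Lemma A.1 is a chaining argument of the kind used for convex hulls [18].
- The proof of Theorem 3.1(ii) uses the mixtures of [13].
- The lower bound of Theorem 3.2 hides a signal behind an unknown covariance, as is done for linear models in [19, 20]. It also uses the XOR identity for statistical distance [21]. Its new ingredient is a hierarchical design that hides the gradients at all scales at once.

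Section 2 defines the estimators, and Section 3 gives the assumptions and results. Section 4 lists particular cases and Section 5 concludes. The proofs are in the Appendix.

## 2. The model and its estimation

Let $\mathcal F$ be a separable infinite-dimensional Hilbert space. Let $(Y_i,X_i,\xi_i,\delta_i)$, $i\le n$, be independent copies of $(Y,X,\xi,\delta)\in\mathbb R\times\mathbb R^p\times\mathcal F\times\{0,1\}$. The response is observed when $\delta=1$, and
$$Y=X^T\beta+m(\xi)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,\xi)=0,\qquad \mathbb P(\delta=1\mid Y,X,\xi)=\mathbb P(\delta=1\mid X,\xi).\tag{2.1}$$
Put $\mathcal I=\{i:\delta_i=1\}$ and $n_1=|\mathcal I|$.

The *first $k$ centers* of a finite list of curves are obtained by farthest-first traversal [22]. We start with the first curve and repeatedly add a curve farthest from those already chosen, until $k$ curves are chosen or the list is exhausted. Ties are always broken by a fixed measurable rule.

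**The slope space.** Take points $x_1,\dots,x_q\in\mathcal F$, directions $u_1,\dots,u_q\in\mathcal F$ and an integer $k\ge1$. Let $j_*=\lfloor\log_2k\rfloor$, and let $\mathcal N_j$ consist of the first $2^j$ centers of the $x_i$. Let $\pi_{j_*}(i)$ be the nearest neighbor of $x_i$ in $\mathcal N_{j_*}$. Recursively, let $\pi_{j-1}(i)$ be the nearest neighbor of $\pi_j(i)$ in $\mathcal N_{j-1}$. Form the $q\times q$ matrices
$$G_j(i,i')=\mathbb 1\{\pi_j(i)=\pi_j(i')\}\langle u_i,u_{i'}\rangle,\qquad 0\le j\le j_*.$$
The space $V_k(x,u)\subset\mathbb R^q$ is spanned by the leading $\lfloor k/(j_*-j+1)^2\rfloor\wedge q$ eigenvectors of each $G_j$. Its dimension is at most $2k$.

**The full-sample estimator.** For $i\in\mathcal I$, let $x_i$ be the nearest neighbor of $\xi_i$ among the first $k$ centers of the complete-case curves, and let $u_i=\xi_i-x_i$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal I}$ onto the span of $V_k(x,u)$ and the indicators of the cells $\{i:x_i=c\}$. With $M=I-\Pi$ and the complete-case data $\mathbf X,\mathbf Y$, set
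$$\widehat\beta_k=(\mathbf X^TM\mathbf X)^{-1}\mathbf X^TM\mathbf Y.\tag{2.2}$$
Let $\widetilde X_i^T$ be the rows of $M\mathbf X$, and let $\widehat{\boldsymbol\varepsilon}=M(\mathbf Y-\mathbf X\widehat\beta_k)$. The covariance estimator is
$$\widehat\Omega_k=\widehat\Sigma^{-1}\widehat{\mathbf B}\widehat\Sigma^{-1},\qquad \widehat\Sigma=\frac1n\sum_{i\in\mathcal I}\widetilde X_i\widetilde X_i^T,\qquad \widehat{\mathbf B}=\frac1n\sum_{i\in\mathcal I}\widehat\varepsilon_i^2\widetilde X_i\widetilde X_i^T.$$

**The pair estimator.** Select $q$ disjoint pairs $(i_l,i_l')$ of complete cases by repeatedly taking the two closest unused curves. Put $x_l=\xi_{i_l}$ and $u_l=\xi_{i_l'}-\xi_{i_l}$. Let $\Delta\mathbf X,\Delta\mathbf Y$ contain the corresponding differences of $X$ and $Y$. With $M'$ the projection onto $V_{\lfloor q/4\rfloor}(x,u)^\perp$, set
$$\widetilde\beta_q=(\Delta\mathbf X^TM'\Delta\mathbf X)^{-1}\Delta\mathbf X^TM'\Delta\mathbf Y.\tag{2.3}$$
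Any estimator that is undefined is set to zero.

## 3. Notations and assumptions

Define
$$g(\xi)=\mathbb E(X\mid\xi,\delta=1),\qquad \eta=X-g(\xi),$$
$$\Sigma=\mathbb E(\delta\eta\eta^T),\qquad \mathbf B=\mathbb E(\delta\varepsilon^2\eta\eta^T),\qquad \Omega=\Sigma^{-1}\mathbf B\Sigma^{-1}.$$
Thus $g$ is the operator $m_1$ of [8, Eq. (2.7)].

For $s>0$ and $l=\lceil s\rceil-1$, let $\mathcal C^s(L)$ be the class of real functions on the closed unit ball of $\mathcal F$ whose Fréchet derivatives of orders $0,\dots,l$ have operator norm at most $L$ and satisfy
$$\|D^lf(x)-D^lf(y)\|\le L\|x-y\|^{s-l}.$$
Write $\underline s=s\wedge1$ and $\bar s=s\wedge2$, and put
$$\alpha=\underline s+\underline t,\qquad \gamma=\bar s+\bar t.$$

### 3.1. Technical assumptions

Fix positive constants $\upsilon,s,t,A,L,c_0,C_0$ and $\nu>4$.

**(A1)** There is a closed subset $\mathcal S$ of the unit ball with $\mathbb P(\xi\in\mathcal S\mid\delta=1)=1$. For every $k\ge1$, it can be covered by $k$ balls of radius $Ak^{-1/\upsilon}$.

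**(A2)** The operator $m$ belongs to $\mathcal C^s(L)$, and the components of $g$ belong to $\mathcal C^t(L)$.

**(A3)** $\mathbb E(\|\eta\|^\nu+|\varepsilon|^\nu\mid\xi,\delta=1)\le C_0$ almost surely.

**(A4)** $\mathbb P(\delta=1)\ge c_0$, $\Sigma\succeq c_0I$ and $\mathbf B\succeq c_0I$.

**(A5)** $\mathbb E(\eta\eta^T\mid\xi,\delta=1)\succeq c_0I$ almost surely.

Let $\mathcal P$ be the class of laws satisfying (2.1) and (A1)–(A4). Let $\mathcal P'$ be the subclass that also satisfies (A5). For the lower bounds we take $c_0\le1/2$ and $C_0$ large enough in terms of $p$ and $\nu$, so that standard Gaussian and binary errors are allowed.

**Comments on the assumptions.** The set $\mathcal S$ is unknown and may vary with the law. Up to rescaling, (A1) follows from a small-ball lower bound $ch^\upsilon$ on the support. No upper bound or factorization of the small-ball probability is needed. Like the polynomial small-ball condition of [8], (A1) excludes processes such as Brownian motion. Semi-metrics induced by an inner product, including the derivative semi-metrics of [8], are covered by passing to the completed quotient space.

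### 3.2. Main results

Put $s'=\bar s\wedge\frac{1+\upsilon}2$ and $t'=\bar t\wedge\frac{1+\upsilon}2$. Let $\mathcal K_n$, assumed nonempty, be the set of powers of two in $[k_{1,n},k_{2,n}]$, where
$$k_{2,n}/n\to0,\qquad \sqrt n\,k_{1,n}^{-(s'+t')/\upsilon}\to0.\tag{3.1}$$
If $\upsilon<2\gamma$, then $s'+t'>\upsilon/2$. In that case the universal choice $k_{1,n}=n/\log^2n$, $k_{2,n}=n/\log n$ satisfies (3.1).

**Theorem 3.1.** *(i) Suppose that $\upsilon<2\gamma$ and that (3.1) holds. Let $\hat k\in\mathcal K_n$ be any function of the data. Along every sequence of laws in $\mathcal P$,*
$$\sqrt n\,\Omega^{-1/2}(\widehat\beta_{\hat k}-\beta)\xrightarrow{\mathcal D}N(0,I_p),\tag{3.2}$$
*and $\widehat\Omega_{\hat k}-\Omega\to0$ in probability.*

*(ii) If $\upsilon\ge2\gamma$, no estimator satisfies (3.2) along every sequence of laws in $\mathcal P'$.*

**Theorem 3.2.** *Suppose that $\upsilon\ge2\gamma$, and put*
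$$\rho=\frac{2\alpha}{\upsilon+4\alpha-2\gamma}\le\frac12.$$

*(i) With $q=\lceil n^{2\rho}\rceil\wedge\lfloor n_1/48\rfloor$,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P'}P\big(\|\widetilde\beta_q-\beta\|>Tn^{-\rho}\big)=0.$$

*(ii) For every $\epsilon>0$, with the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\inf_{\check\beta}\sup_{P\in\mathcal P'}P\big(\|\check\beta-\beta\|\ge n^{-\rho-\epsilon}\big)\ge\frac12.$$

**Remark 3.1.** The laws used in both lower bounds have no missing responses. They satisfy $\mathbb P(\|\xi-x\|\le h)\asymp h^\upsilon$ uniformly for $x$ in the support and $h\le1$. When $s,t\ge2$, their nuisance operators are quadratic forms.

**Remark 3.2.** Suppose, as in [8], that the space is only semi-metric and that $m$ and $g$ satisfy $|f(x)-f(y)|\le Ld(x,y)^s$. Keep the covering condition, (A3) and (A4), and omit the slope space from (2.2). The cell indicators alone give the bounds (A.3) below with $s'=t'=s$. The proof of Theorem 3.1(i) then applies for $\upsilon<4s$.

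## 4. Particular cases

| Smoothness | (3.2) is uniformly attainable if and only if | Minimax exponent otherwise |
|---|---|---|
| $s=t\le1$ | $\upsilon<4s$ | $4s/(\upsilon+4s)$ |
| $1\le s=t\le2$ | $\upsilon<4s$ | $4/(\upsilon+8-4s)$ |
| $s,t\ge2$ | $\upsilon<8$ | $4/\upsilon$ |
| $s\ge2$, $t\le1$ | $\upsilon<4+2t$ | $2(1+t)/(\upsilon+2t)$ |

The last row is relevant under MAR, because $g$ involves the missingness mechanism and may be rougher than $m$.

For $s=t=2$ and $\upsilon>8$, the exponent $4/\upsilon$ is smaller than the value $8/(\upsilon+8)$ suggested by the classical lower bound [13]. It is also smaller than the Euclidean variance exponent $6/(\upsilon+4)$ of [15]. Substituting the intrinsic dimension into either formula would therefore give the wrong answer here.

## 5. Conclusions

For Hilbert-valued covariates with polynomial covering numbers, we have found the exact range of uniform root-$n$ normality and, under (A5), the minimax exponent outside it. A Lipschitz derivative raises the critical dimension from four to eight. Higher derivatives give no further gain in the worst case.

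The two bounds of Theorem 3.2 differ by an arbitrarily small power of $n$, and the pair estimator uses the value of $\rho$. We have not addressed the estimation of $m$ or finite-sample performance.

## Appendix

Constants $C$ do not depend on $n$ or on the law, and $n$ is taken large. We write $\|\cdot\|_F$ for the Frobenius norm and TV for total variation distance. Note that $\mathcal C^s(L)\subset\mathcal C^{s_0}(2L)$ for $s_0\le s$. We begin with four lemmas.

**Lemma A.1.** *The first $k$ centers of a list in $\mathcal S$ cover that list with radius $2Ak^{-1/\upsilon}$. Suppose further that $x_i,x_i+u_i\in\mathcal S$ and $\|u_i\|\le h\le Ck^{-1/\upsilon}$ for $i\le q$. If $f\in\mathcal C^s(L)$ and $\bar s<1+\upsilon/2$, then*
$$\operatorname{dist}\Big(\big(f(x_i+u_i)-f(x_i)\big)_{i\le q},\,V_k(x,u)\Big)\le C\sqrt q\,h^{\underline s}k^{-(\bar s-\underline s)/\upsilon}.$$

*Proof.* The first $k+1$ centers are separated by at least the covering radius of the first $k$. Two of them lie in a common ball of (A1), which proves the first claim.

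The second claim is immediate for $s\le1$. Let $s>1$ and put $\mu=(\bar s-1)/\upsilon<1/2$. Define
$$\vartheta_0(\pi_0(i))=\nabla f(\pi_0(i)),\qquad \vartheta_j(\pi_j(i))=\nabla f(\pi_j(i))-\nabla f(\pi_{j-1}(i)).$$
This is well defined because $\pi_j(i)$ determines $\pi_{j-1}(i)$. Set $\vartheta_j=0$ at unused centers. By the first claim, $\|\vartheta_j(c)\|\le C2^{-j\mu}$. Taylor's formula and telescoping give
$$f(x_i+u_i)-f(x_i)=\sum_{j\le j_*}\langle\vartheta_j(\pi_j(i)),u_i\rangle+O(hk^{-\mu}).$$

Define $T_j:\mathcal F^{\mathcal N_j}\to\mathbb R^q$ by $(T_j\vartheta)_i=\langle\vartheta(\pi_j(i)),u_i\rangle$. Then $T_jT_j^*=G_j$ and $\operatorname{tr}G_j\le qh^2$. Every discarded eigenvalue of $G_j$ is therefore at most $qh^2(j_*-j+1)^2/k$. Since $\|\vartheta_j\|\le C2^{j(1/2-\mu)}$,
$$\operatorname{dist}(T_j\vartheta_j,V_k)\le C\sqrt q\,hk^{-1/2}(j_*-j+1)2^{j(1/2-\mu)}.$$
As $\mu<1/2$, the sum over $j$ is at most $C\sqrt q\,hk^{-\mu}$. ∎

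**Lemma A.2.** *Condition on the $\delta_i$, and let $1\le q\le n_1/48$. With probability at least $1-2/q$, all $q$ selected pairs have length at most $C(q/n_1^2)^{1/\upsilon}$.*

*Proof.* Partition $\mathcal S$ into $N=\lfloor n_1^2/(48q)\rfloor\ge n_1$ cells of diameter at most $h=2AN^{-1/\upsilon}$. Let $n_c$ be the cell counts, and put $Z=\sum_c\lfloor n_c/2\rfloor$. Then $2Z$ is at least $n_1$ minus the number of occupied cells. By concavity and Bonferroni's inequality, the expected number of occupied cells is at most
$$N\{1-(1-1/N)^{n_1}\}\le n_1-\frac2{3N}\binom{n_1}2.$$
Hence $\mathbb EZ\ge4q$.

Deleting an observation changes $Z$ by one if its cell count is even, and leaves $Z$ unchanged otherwise. The Efron–Stein inequality thus gives $\operatorname{Var}Z\le2\mathbb EZ$, so $\mathbb P(Z<2q)\le2/q$.

If $Z\ge2q$, there are $2q$ disjoint pairs of length at most $h$. Each greedy step destroys at most two of them, so the first $q$ steps select pairs of length at most $h$. ∎

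**Lemma A.3.** *Let $0<r\le R\le1$. Let $(e_Q)$ be a finite orthonormal family, and let $P_e$ be the projection onto its span. Let $(z_Q)$ be mutually orthogonal vectors with $\|z_Q\|\le1/r$. For each $s>0$ there is $f\in\mathcal C^s(Cr^{-\underline s}R^{-(\bar s-\underline s)})$ such that*
$$f(x)=\langle z_Q,x\rangle\quad\text{whenever }P_ex=Re_Q\text{ and }|\langle z_Q,x\rangle|\le1.$$

*Proof.* For $s\ge2$, take $f(x)=R^{-1}\sum_Q\langle e_Q,x\rangle\langle z_Q,x\rangle$. By Bessel's inequality, this quadratic form has norm at most $1/(rR)$.

For $s<2$, fix smooth compactly supported functions $\chi,\psi$ with $\chi(0)=1$, $\chi=0$ on $[1/4,\infty)$, and $\psi(y)=y$ on $[-1,1]$. Put
$$f(x)=\sum_Q\chi\big(\|R^{-1}P_ex-e_Q\|^2\big)\,T\,\psi\big(\langle z_Q,x\rangle/T\big).$$
The summands have disjoint supports. If $s\le1$, take $T=1$, so that $|f|\le C$ and $\|Df\|\le C/r$. If $1<s<2$, take $T=R/r$, so that $|f|+\|Df\|\le C/r$ and $\|D^2f\|\le C/(rR)$. Interpolating gives the claim in both cases. ∎

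**Lemma A.4.** *(a) Let $G$ be a matrix with $\|G\|_F^2\le1/2$, let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and put*
$$\Xi_v=\begin{pmatrix}0&v\otimes G\\(v\otimes G)^T&0\end{pmatrix}.$$
*The mixture of the laws $N(0,I+\Xi_v)$ is within $L^1$ distance $d^{-1/4}$ of $N(0,I)$.*

*(b) If $S_\pm\succeq I/2$, then $\mathrm{TV}\{N(0,S_+),N(0,S_-)\}\le\|S_+-S_-\|_F$.*

*Proof.* (a) Let $\mathcal L_v$ be the likelihood ratio with respect to $N(0,I)$. Since $\|\Xi_v\|<1$, Gaussian integration gives
$$\mathbb E\mathcal L_v\mathcal L_{v'}=\det(I-\Xi_v\Xi_{v'})^{-1/2}=\det(I-\langle v,v'\rangle G^TG)^{-1}\le\frac1{1-|\langle v,v'\rangle|/2}\le1+|\langle v,v'\rangle|.$$
For independent $v,v'$ we have $\mathbb E|\langle v,v'\rangle|\le d^{-1/2}$. This bounds the $\chi^2$ divergence, and hence the squared $L^1$ distance.

(b) With $D=S_+-S_-$, the two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(DS_-^{-1}DS_+^{-1})\le2\|D\|_F^2$. Now apply Pinsker's inequality. ∎

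### Proof of Theorem 3.1

**Part (i).** Let $\mathcal D=\sigma(\xi_i,\delta_i:i\le n)$. Given $\mathcal D$, the pairs $(\eta_i,\varepsilon_i)$, $i\in\mathcal I$, are independent. By (2.1), they are centered and satisfy $\mathbb E(\eta_i\varepsilon_i\mid\mathcal D)=0$.

We use two bounds that follow by expanding the sums. For independent centered pairs $(U_i,U_i')$ with bounded fourth moments, a fixed vector $c$ and a fixed orthogonal projection $\Pi$,
$$\mathbb E(c^TU)^4\le C\|c\|^4,\tag{A.1}$$
$$\operatorname{Var}(U^T\Pi U')\le C\sum_{i,j}\Pi_{ij}^2=C\operatorname{tr}\Pi.\tag{A.2}$$

Let $\mathbf m,\mathbf g,\boldsymbol\eta,\boldsymbol\varepsilon$ be the complete-case arrays. Put $a_k=k^{-s'/\upsilon}$ and $b_k=k^{-t'/\upsilon}$. Any vector $(f(x_i))_i$ is a combination of cell indicators, so Lemma A.1 gives
$$\|M\mathbf m\|\le C\sqrt n\,a_k,\qquad \|M\mathbf g\|_F\le C\sqrt n\,b_k,\qquad \operatorname{tr}\Pi\le3k.\tag{A.3}$$

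Call a family $R_k\ge0$ *negligible* if
$$\mathbb E(R_k\mid\mathcal D)\le C\,(k/n+a_k^2+b_k^2+na_k^2b_k^2).$$
Summed over $\mathcal K_n$, the right side consists of geometric series that tend to zero by (3.1). A negligible family therefore satisfies $\max_{k\in\mathcal K_n}R_k\to0$ in probability.

We have $M\mathbf X-\boldsymbol\eta=M\mathbf g-\Pi\boldsymbol\eta$ and
$$\mathbf X^TM(\mathbf m+\boldsymbol\varepsilon)-\boldsymbol\eta^T\boldsymbol\varepsilon=\mathbf g^TM\mathbf m+\mathbf g^TM\boldsymbol\varepsilon+\boldsymbol\eta^TM\mathbf m-\boldsymbol\eta^T\Pi\boldsymbol\varepsilon.$$
The last term is conditionally centered. By (A.1)–(A.3), the squared norms of both expressions, divided by $n$, are negligible. Also $n^{-1}\boldsymbol\eta^T\boldsymbol\eta-\Sigma\to0$ in probability. Hence, uniformly over $k\in\mathcal K_n$,
$$\widehat\Sigma=\Sigma+o_P(1),\qquad \sqrt n(\widehat\beta_k-\beta)=\Sigma^{-1}n^{-1/2}\sum_{i\le n}\delta_i\eta_i\varepsilon_i+o_P(1).$$
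The summands have bounded moments of order $\nu/2>2$, so Lyapunov's theorem yields (3.2).

For the covariance estimator, put $\mathbf w=M\mathbf m-\Pi\boldsymbol\varepsilon$. Then $\widehat\varepsilon_i=\varepsilon_i+w_i-\widetilde X_i^T(\widehat\beta_k-\beta)$. By (A.1), the conditional $L^4$ norms of $\widetilde X_i-\eta_i$ and $w_i$ are at most
$$\|(M\mathbf g)_i\|+C\Pi_{ii}^{1/2}\qquad\text{and}\qquad|(M\mathbf m)_i|+C\Pi_{ii}^{1/2}.$$
Moreover, $\Pi_{ii}\le1$ and $\sum_i\|(M\mathbf g)_i\|^2(M\mathbf m)_i^2\le Cn^2a_k^2b_k^2$. By the Cauchy–Schwarz inequality, both
$$\frac1n\sum_i\|\widetilde X_i(\varepsilon_i+w_i)-\eta_i\varepsilon_i\|^2\qquad\text{and}\qquad\frac1{n^2}\sum_i\|\widetilde X_i\|^4$$
are negligible. Since $\max_kn\|\widehat\beta_k-\beta\|^2=O_P(1)$, it follows that
$$\max_k\frac1n\sum_i\|\widetilde X_i\widehat\varepsilon_i-\eta_i\varepsilon_i\|^2=o_P(1).$$
The matrices $\delta_i\varepsilon_i^2\eta_i\eta_i^T$ have bounded moments of order $\nu/4>1$. The weak law of large numbers then gives $\widehat{\mathbf B}=\mathbf B+o_P(1)$ uniformly in $k$, which completes part (i).

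**A tree design.** Both lower bounds use the following setting. We take $\delta\equiv1$ and describe only the first component of $X$. Any other components are independent standard normal variables with zero coefficients.

Let $\zeta$ be uniform on $\{0,1\}^{\mathbb N}$, and let $\zeta|l$ be its prefix of length $l$. Choose orthonormal vectors $e_Q$ indexed by the finite binary words, leaving an infinite-dimensional orthogonal complement. Put
$$x^0(\zeta)=c_1\sum_{l\ge0}2^{-l/\upsilon}e_{\zeta|l}.$$
If two strings have a longest common prefix of length $l$, their images are at distance of order $c_12^{-l/\upsilon}$. For small $c_1=c_1(A,\upsilon)\le1$, the law of $x^0(\zeta)$ therefore satisfies (A1) and the small-ball bounds of Remark 3.1.

**Part (ii).** Let $\xi=x^0(\zeta)$, and choose $N=2^l\in[50n,100n)$. Give the words of length $l$ independent uniform signs, and let $\lambda$ be the sign of $\zeta|l$. Put $a=cN^{-\bar s/(2\gamma)}$ and $b=cN^{-\bar t/(2\gamma)}$. Let $X,Y\in\{-1,1\}$ satisfy
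$$\mathbb E(X\mid\xi)=b\lambda,\qquad \mathbb E(Y\mid X,\xi)=\pm a(\lambda-bX).$$
Then $\beta=\mp ab$. Since $\upsilon\ge2\gamma$, Lemma A.3 with $r=R=c_1N^{-1/\upsilon}$ shows that these laws belong to $\mathcal P'$ for a small constant $c\le1$. For these laws, $\Omega\to I$ uniformly.

The conditional mass function of $(X,Y)$ is $\frac14\{1+\lambda(bx\pm a'y)\}$, where $a'=a(1-b^2)$. Condition on the curves and average over the signs. Different cells are then independent. Relative to the uniform law, a cell with $j$ observations has density
$$f_\pm=\frac12\sum_{\lambda=\pm1}\prod_{i\le j}\{1+\lambda(bx_i\pm a'y_i)\}\ge(1-a-b)^j.$$
Only monomials with an odd number of $x$'s and an odd number of $y$'s survive in $f_+-f_-$. By orthogonality,
$$\int(f_+-f_-)^2\le4j(j-1)a^2b^2(1+a^2+b^2)^{j-2}.$$
For large $n$, this gives $\int(\sqrt{f_+}-\sqrt{f_-})^2\le2a^2b^2j(j-1)2^{j-2}$.

The count $j$ is binomial, and $\mathbb E\{j(j-1)2^{j-2}\}\le(n/N)^2e^{n/N}$. Summing squared Hellinger distances over the cells, the two mixtures satisfy
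$$\mathrm{TV}^2\le3a^2b^2n^2/N\le z^2/16,\qquad z=ab\sqrt n\in[c^2/10,\,1].$$
If an estimator satisfied (3.2) along every sequence, its probabilities of being negative under the two mixtures would differ by $2\Phi(z)-1+o(1)\ge z/2+o(1)$. This contradicts $\mathrm{TV}\le z/4$. ∎

### Proof of Theorem 3.2

The definition of $\rho$ is equivalent to
$$(2-2\rho)\alpha+2\rho(\gamma-\alpha)=\rho\upsilon.\tag{A.4}$$

**Part (i).** By (A4) and Lemma A.2, with probability tending to one uniformly, $q\asymp n^{2\rho}$ and all selected pairs have length at most $h=C(q/n^2)^{1/\upsilon}\le Cq^{-1/\upsilon}$. Work conditionally on $\mathcal D$, on this event.

Lemma A.1 applies because $\bar s,\bar t<\upsilon/2$. It gives $\|M'\Delta\mathbf m\|\le C\sqrt q\,a$ and $\|M'\Delta\mathbf g\|_F\le C\sqrt q\,b$, where
$$a=h^{\underline s}q^{-(\bar s-\underline s)/\upsilon}\to0,\qquad b=h^{\underline t}q^{-(\bar t-\underline t)/\upsilon}\to0.$$
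By (A.4), $ab\asymp n^{-\rho}$.

The differenced errors are independent across pairs, and $\operatorname{tr}M'\ge q/2$. By (A5) and (A.2), the matrix $\Delta\boldsymbol\eta^TM'\Delta\boldsymbol\eta$ has mean at least $c_0qI$ and entries of variance $O(q)$. Since $\|M'\Delta\mathbf g\|_F^2=o(q)$, we get $\Delta\mathbf X^TM'\Delta\mathbf X\succeq c_0qI/2$ with probability tending to one.

The vector $\Delta\mathbf X^TM'(\Delta\mathbf m+\Delta\boldsymbol\varepsilon)$ has mean $\Delta\mathbf g^TM'\Delta\mathbf m=O(qab)$. By (A.1) and (A.2), its variance is $O(q)$. Thus, uniformly over $\mathcal P'$,
$$\widetilde\beta_q-\beta=O_P(ab+q^{-1/2})=O_P(n^{-\rho}).$$

**Part (ii).** We build two random regression functions whose cross-covariance vanishes except between very close curves, so that it can be exchanged for a change in $\beta$. At each scale, their increments are linear in the curve. The gradients are hidden by random changes of sign in the coordinates of the design.

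*Step 1: scales.* Fix an integer $J\ge2$ with $5/J<\epsilon$. Constants may now depend on $J$. A quantity is called *polylogarithmic* if it is bounded by a fixed power of $\log n$. Put
$$l_1=1+\lfloor(1-2\rho)J^{-1}\log_2n\rfloor,\qquad l_0=\lceil\log_2n\rceil+l_1.$$
For $|j|\le J$, a *node of level $j$* is a word of length $l_0+jl_1$. There are $N_j=2^{l_0+jl_1}$ such nodes. Let $Q_j(\zeta)$ be the level-$j$ prefix of $\zeta$, and put $r_j=c_1N_j^{-1/\upsilon}$. Then
$$r_jr_{-j}=r_0^2,\qquad N_{j-1}N_{-j}\ge n^2,\qquad N_J\asymp2^{l_1}n^{2-2\rho},\qquad N_{-J}\asymp2^{l_1}n^{2\rho}.$$
Set
$$\tau=n^{-2/J},\qquad a=\tau\,r_J^{\underline s}\,r_{-J}^{\bar s-\underline s},\qquad b=\tau\,r_J^{\underline t}\,r_{-J}^{\bar t-\underline t}.$$
By (A.4), $ab\asymp\tau^2n^{-\rho}2^{-l_1\gamma/\upsilon}$. Since $2^{l_1}\le2n^{1/J}$ and $\gamma/\upsilon\le1/2$,
$$ab\ge n^{-\rho-\epsilon},\qquad a^2b^2n^2/N_J\to0.\tag{A.5}$$
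Finally, let
$$\kappa=\lceil\log n\rceil,\qquad\theta=\kappa^{-2},\qquad d=\lceil n^{1/J^2}\rceil,\qquad K=12J^2.$$

*Step 2: covariance matrices.* We construct coordinate sets $\emptyset=\mathcal U_{J+1}\subset\mathcal U_J\subset\dots\subset\mathcal U_1$, and use two further coordinates $\mathsf x,\mathsf y$. Objects created at stage $j$ are said to have *rank* $j$.

At stage $j$, add one coordinate $o_j$, and call the elements of $\mathcal U_{j+1}\cup\{o_j\}$ *roots*. Attach to each root $u_0$ two *arms* of the form
$$u_0,\ B_1,\ u_1,\ B_2,\ \dots,\ u_{K-1},\ B_K,\ u_K.$$
One arm ends at $u_K=\mathsf x$ and the other at $u_K=\mathsf y$. The inner elements $u_1,\dots,u_{K-1}$ are new coordinates, and each $B_l$ is a *block* of $d$ new coordinates. The set $\mathcal U_j$ consists of the roots and all these new coordinates. Thus $|\mathcal U_1|\le Cd^J\le Cn^{1/J}$.

Represent a coordinate $u$ by its basis vector $\mathbf 1_u$, and a block by $f_B=d^{-1/2}\sum_{u\in B}\mathbf 1_u$. Without $\mathsf x$ and $\mathsf y$, the two arms of a root form a path of $4K-1$ orthonormal vectors with the root in the middle. We order this path from the $\mathsf x$ side.

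On $\mathbb R^{\mathcal U_j}$, define
$$S_j=2(J+1-j)I+\theta\sum(ff'^T+f'f^T),$$
where the sum runs over consecutive vectors $f,f'$ of these paths. Extend $S_j$ by zero to $\mathbb R^{\mathcal U_1}$, and put $S_{J+1}=0$. The second term has norm at most $2\theta$, so $S_j\succeq S_{j+1}$.

On the span of each path, $S_j$ acts as the same tridiagonal matrix $H$, whose spectrum lies in $[1,2J+1]$. By the cofactor formula, $|(H^{-1})_{ll'}|\asymp\theta^{|l-l'|}$. Let $\varphi^{\mathsf x}$ and $\varphi^{\mathsf y}$ be the first and last columns of $H^{-1}$, each divided by its middle entry. Then $\omega_j=(\varphi^{\mathsf x})^TH\varphi^{\mathsf y}$ is nonzero. The quantities $\|\varphi^{\mathsf x}\|$, $\|\varphi^{\mathsf y}\|$ and $1/|\omega_j|$ are polylogarithmic.

Define $\lambda^{\mathsf x},\lambda^{\mathsf y}\in\mathbb R^{\mathcal U_1}$ by downward induction on $j$. Given their entries on $\mathcal U_{j+1}$, choose entries of equal modulus at $o_j$ so that
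$$\omega_j\sum_{u\text{ root}}\lambda_u^{\mathsf x}\lambda_u^{\mathsf y}=1.$$
Along the path of a root $u$, give the two vectors the coefficients $\lambda_u^{\mathsf x}\varphi^{\mathsf x}$ and $\lambda_u^{\mathsf y}\varphi^{\mathsf y}$ respectively. This preserves their entries at $u$.

By induction, both vectors have polylogarithmic norm. For every $1\le j\le J$ they satisfy $(\lambda^{\mathsf x})^TS_j\lambda^{\mathsf y}=1$. Moreover, $S_j\lambda^{\mathsf x}$ is a combination of the vectors $f_{B_K}$ of the rank-$j$ arms ending at $\mathsf x$, and likewise for $\mathsf y$.

For $1\le j\le J+1$, let $\Gamma_j$ be the covariance matrix of $(w,\langle\lambda^{\mathsf x},w\rangle,\langle\lambda^{\mathsf y},w\rangle)$ when $w\sim N(0,S_j)$. Its last two coordinates are indexed by $\mathsf x,\mathsf y$. Put
$$\mathsf R=\mathbf 1_{\mathsf x}\mathbf 1_{\mathsf y}^T+\mathbf 1_{\mathsf y}\mathbf 1_{\mathsf x}^T,\qquad \Gamma_0=(1+\|\Gamma_1\|)I+\mathsf R.$$
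Then $\Gamma_0\succeq\Gamma_1\succeq\dots\succeq\Gamma_{J+1}=0$, and all these matrices have polylogarithmic norm. For $0\le j\le J$, the properties above give
$$\Gamma_j=\Lambda_j+\mathsf R+\sum_{B\text{ of rank }j}\mathsf L_B,\qquad \mathsf L_B=f_Bh_B^T+h_Bf_B^T,\qquad h_B=\theta\mathbf 1_u+\theta_B\mathbf 1_{u'}.\tag{A.6}$$
Here $\Lambda_j$ is diagonal, there are no blocks of rank $0$, and $u,u'$ precede and follow $B$ on its arm. We have $\theta_B=\theta$ unless $u'\in\{\mathsf x,\mathsf y\}$, in which case $|\theta_B|$ is polylogarithmic. Put $\Lambda_{J+1}=0$.

*Step 3: the two priors.* For each node $Q$ of level $j\in\{0,\dots,J\}$, draw independently $Z_Q\sim N(0,\Gamma_j-\Gamma_{j+1})$. Write
$$Z(\zeta)=\sum_{j=0}^JZ_{Q_j(\zeta)}=\big(w(\zeta),F^{\mathsf x}(\zeta),F^{\mathsf y}(\zeta)\big).$$
The rank-$j$ coordinates of $w(\zeta)$ depend only on $Q_j(\zeta)$. The vector $(\lambda^{\mathsf x},-1,0)$ lies in the kernel of $\Gamma_j$ for all $j\ge1$. Hence $F^{\mathsf x}-\langle\lambda^{\mathsf x},w\rangle$ depends only on $Q_0(\zeta)$, and likewise for $\mathsf y$.

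For each coordinate $u$ of rank $j$ and each node $Q$ of level $-j$, draw an independent uniform sign $\sigma_{u,Q}$. Also choose a unit vector $e_{u,Q}\in\mathcal F$ orthogonal to all the other vectors $e$. Write $\sigma_u(\zeta)=\sigma_{u,Q_{-j}(\zeta)}$. Put $\sigma_{\mathsf x}=1$, and let $\sigma_{\mathsf y}=\pm1$ index the two priors.

Given these draws, one observation is generated by
$$\xi=x^0(\zeta)+n^{-1/J}\sum_{j=1}^Jr_j\sum_{u\text{ of rank }j}\sigma_u(\zeta)\,w_u(\zeta)\,e_{u,Q_{-j}(\zeta)},$$
$$X=bF^{\mathsf x}(\zeta)+\eta,\qquad Y=\sigma_{\mathsf y}aF^{\mathsf y}(\zeta)+\eta'.$$
Here $(\eta,\eta')$ is a centered Gaussian pair, independent of $\zeta$, with unit variances and correlation $-\sigma_{\mathsf y}ab$. Since $\xi$ determines $\zeta$, model (2.1) holds with
$$\beta=-\sigma_{\mathsf y}ab,\qquad g=bF^{\mathsf x},\qquad m=\sigma_{\mathsf y}a(F^{\mathsf y}+b^2F^{\mathsf x}).$$
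Conditions (A3)–(A5) hold.

The vector $Z(\zeta)$ has $O(n^{1/J})$ Gaussian coordinates of polylogarithmic variance, and it takes $N_J=O(n^3)$ values. The event $\mathcal E=\{\max_\zeta\|Z(\zeta)\|\le n^{1/J}\}$ therefore has prior probability tending to one. We check (A1) and (A2) on $\mathcal E$.

The $j$-th term added to $x^0(\zeta)$ has norm at most $r_j$, depends only on $Q_j(\zeta)$, and is orthogonal to all the $e_Q$. Distances thus remain of order $c_12^{-l/\upsilon}$, with constants depending only on $\upsilon$. For small $c_1$, this gives (A1) and the small-ball bounds.

Next, $F^{\mathsf x}=\sum_{j=0}^J\langle z_{Q_{-j}(\zeta)},\xi\rangle$, where for $Q$ of level $-j$
$$z_Q=\frac{n^{1/J}}{r_j}\sum_{u\text{ of rank }j}\lambda_u^{\mathsf x}\sigma_{u,Q}e_{u,Q}\quad(j\ge1),\qquad z_Q=\frac{F^{\mathsf x}-\langle\lambda^{\mathsf x},w\rangle}{r_0}\,e_Q\quad(j=0).$$
Within each level, the $z_Q$ are orthogonal. Both $r_j\|z_Q\|$ and $|\langle z_Q,\xi\rangle|$ are at most $W=n^{1/J}(1+\|\lambda^{\mathsf x}\|)$, and $W=o(1/\tau)$.

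Apply Lemma A.3 to the vectors $z_Q/W$ at each level, with $r=r_j$ and $R=r_{-j}$. Since $r_jr_{-j}$ is constant, $r_j^{\underline s}r_{-j}^{\bar s-\underline s}$ is smallest at $j=J$. Thus $F^{\mathsf x}$ has an extension of $\mathcal C^s$ norm $o(1/a)$ and an extension of $\mathcal C^t$ norm $o(1/b)$. The same holds for $F^{\mathsf y}$, which proves (A2).

*Step 4: splitting the sample into independent parts.* From now on we use the priors without conditioning on $\mathcal E$. Call $(\zeta_1,\dots,\zeta_n)$ *regular* if the following hold:

- Every level-$0$ node contains fewer than $\kappa$ of the strings.
- For $1\le j\le J$, every node of level $-j$ has fewer than $\kappa$ descendants of level $j-1$ that contain two or more strings.

For a given node, these conditions fail with probability at most $(n/N_0)^\kappa/\kappa!$ and $\{n^2/(N_{j-1}N_{-j})\}^\kappa/\kappa!$ respectively. Both bounds are at most $1/\kappa!$, and there are $O(n^2)$ nodes to check. Regularity therefore has probability tending to one. Fix a regular configuration.

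The data are a function of the strings and the vectors
$$O_i=\big((\sigma_u(\zeta_i)w_u(\zeta_i))_{u\in\mathcal U_1},\,X_i,\,Y_i\big).$$
Given the signs, these vectors are jointly Gaussian and centered. Let $\mathsf D_i$ be the diagonal matrix with entries $\sigma_u(\zeta_i)$, $b$ and $\sigma_{\mathsf y}a$. For $j\ge0$, put $\mathsf A_j(i,i')=\mathbb 1\{Q_j(\zeta_i)=Q_j(\zeta_{i'})\}$, so that $\|\mathsf A_j\|\le\kappa$. Note that $\mathsf D_i=\mathsf D_{i'}$ whenever $\mathsf A_0(i,i')=1$.

Let $I_{\mathsf{xy}}$ be the identity on the last two coordinates. Summation by parts in (A.6) gives
$$\begin{aligned}\operatorname{Cov}(O_i,O_{i'})={}&\mathbb 1\{i=i'\}I_{\mathsf{xy}}+\sum_{j=0}^J\mathsf A_j(i,i')\,\mathsf D_i^2(\Lambda_j-\Lambda_{j+1})+\sigma_{\mathsf y}ab\,(\mathsf A_J-I)(i,i')\,\mathsf R\\&-\sum_{j=1}^J(\mathsf A_{j-1}-\mathsf A_j)(i,i')\sum_{B\text{ of rank }j}\mathsf D_i\mathsf L_B\mathsf D_i.\end{aligned}\tag{A.7}$$
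The random signs occur only in the second line.

Fix a block $B$ of rank $j$, with neighbors $u,u'$, and a node $Q$ of level $-j$. Let $\mathcal O$ be the set of occupied level-$j$ descendants of $Q$. Let $E$ be the $0$–$1$ matrix on $\mathcal O$ that marks distinct nodes with the same ancestor of level $j-1$. By regularity, $\|E\|_F^2\le\kappa^3$.

The coordinates in $B\cup\{u,u'\}$ have rank at least $j$ or belong to $\{\mathsf x,\mathsf y\}$. On them, $\mathsf D_i$ therefore takes a single value $\mathsf D$ for all $\zeta_i$ below $Q$. Let $T_{Q,B}$ be a centered Gaussian vector indexed by $(B\cup\{u,u'\})\times\mathcal O$, with covariance
$$\Lambda_B\otimes I-(\mathsf D\mathsf L_B\mathsf D)\otimes E.$$
Here $\Lambda_B$ is diagonal, with entry $\tau$ at $\mathsf x$ or $\mathsf y$ and $1$ elsewhere.

After standardization, this covariance has the form $I+\Xi_v$ of Lemma A.4(a), with
$$v=d^{-1/2}(\sigma_{u'',Q})_{u''\in B},\qquad G=-(\sigma_u\theta E,\ \sigma_{u'}\theta'E).$$
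The number $\theta'$ equals $\theta$, $\theta_Bb/\sqrt\tau$ or $\theta_Ba/\sqrt\tau$. Since $a,b\le\tau$, we have $|\theta'|\le\theta$. Hence $\|G\|_F^2\le2\theta^2\kappa^3\le1/2$, and in particular the covariance is positive definite.

Take the $T_{Q,B}$ independent given the signs. Lift each of them to the sample by copying its value at a node to every observation in that node. The sum of the lifts reproduces the second line of (A.7), and contributes in addition $\sum_j\mathsf A_j(i,i')\sum_{B\text{ of rank }j}\Lambda_B$.

Subtract the covariance of this sum from (A.7). The remainder is positive semidefinite, for the following reasons.

- The coordinates in $\mathcal U_1$ are uncorrelated with each other and with $\mathsf x,\mathsf y$. For $j\ge1$ and $u\in\mathcal U_j$, we have $(\Lambda_j-\Lambda_{j+1})_{uu}\ge2$, while at most two rank-$j$ blocks contain or neighbor $u$. Also $\Lambda_0\succeq\Lambda_1$. So the remainder for each $u$ is a nonnegative combination of the $\mathsf A_j$, free of all signs.
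- The $(\mathsf x,\mathsf y)$ part equals $I_{2n}+\mathsf N+\sigma_{\mathsf y}ab\,\mathsf R\otimes(\mathsf A_J-I)$. The matrix $\mathsf N$ is free of all signs and satisfies $\|\mathsf N\|\le C\kappa(\tau^2\|\Gamma_0\|+\tau n^{1/J})\to0$. Since $ab\kappa\to0$, this part is at least $I/2$.

Consequently, $(O_i)_i$ has the law of a fixed linear function of $(T_0,(T_{Q,B}))$. Here $T_0$ is a Gaussian vector with the remainder covariance, independent of the random signs and of the $T_{Q,B}$.

*Step 5: the two mixtures are close.* By Lemma A.4(b), the two laws of $T_0$ are at total variation distance at most $Cab\|\mathsf A_J-I\|_F$. We have $\mathbb E\|\mathsf A_J-I\|_F^2\le n^2/N_J$. By (A.5), this distance tends to zero in mean.

Now average the density of one vector $T_{Q,B}$ over the signs of its block. Since $v$ and $-v$ have the same law, the result depends on $\sigma_u,\sigma_{u'}$ only through their product. Write it as $p_B+\sigma_u\sigma_{u'}\Delta_B$, where $p_B$ is a probability density. Lemma A.4(a) gives $\|\Delta_B\|_1\le d^{-1/4}$.

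For one arm and one node $Q$, average also over the signs of $u_1,\dots,u_{K-1}$. In the expanded product, only the terms with no factor $\Delta$ or with all $K$ such factors survive. The joint density of the $K$ vectors of the arm is therefore
$$\bigotimes_{l\le K}p_{B_l}+\sigma_{u_0}\sigma_{u_K}\bigotimes_{l\le K}\Delta_{B_l}.\tag{A.8}$$
It lies within $d^{-K/4}\le n^{-3}$, in $L^1$, of its first term, which involves no sign.

We apply (A.8) in increasing order of rank. The block signs and inner signs of a rank-$1$ arm occur in no other arm. We may therefore average over them and replace each rank-$1$ arm by the first term of (A.8).

Outside its own arm, a block sign or inner sign of rank $j$ occurs only at the roots of arms of smaller rank. Once those arms have been replaced, the same argument applies at rank $j$.

There are $O(N_0n^{1/J})=O(n^2)$ pairs consisting of an arm and a node. Under either prior, the joint law of all the $T_{Q,B}$ is thus within $O(1/n)$ of one law that does not depend on $\sigma_{\mathsf y}$.

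The strings have the same law under both priors. Together with the bound for $T_0$, this shows that the two mixture laws of the data satisfy $\mathrm{TV}\to0$. The two values of $\beta$ are $\pm ab$, so every estimator $\check\beta$ satisfies
$$\sup_{P\in\mathcal P'}P(\|\check\beta-\beta\|\ge ab)\ge\frac{1-\mathrm{TV}}2-\mathbb P(\mathcal E^c)\longrightarrow\frac12.$$
By (A.5), $ab\ge n^{-\rho-\epsilon}$, which completes the proof. ∎
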